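# List Value Iteration: Median-Error Bounds for Dynamic Programming without Observing the Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Error-aware regularization protects value iteration by giving little weight to inaccurate updates, but it needs to know which updates are inaccurate. We show that this knowledge is unnecessary. We consider finite discounted Markov decision processes with horizon $H=1/(1-\gamma)$, accessed through synchronous Bellman updates of bounded vectors with unobserved additive errors. Suppose that a fraction $1/2+\mu$ of the updates have sup-norm error at most an unknown $\delta$. The other errors are arbitrary in size and timing. We give a deterministic algorithm, List Value Iteration (LVI), that uses $\tilde O(Hn)$ updates and returns a stationary policy with loss $O(H(\delta+2^{-n}))$, provided that $\delta$ is below an inverse polylogarithmic threshold. For larger $\delta$, the bound holds with a polylogarithmic factor. Hidden constants are polynomial in $1/\mu$. If only a fraction $1/(J+1)+\mu$ of the updates are accurate, LVI returns at most $J$ policies, one of which has the same guarantee. Lower bounds for deterministic algorithms show that the fractions $1/(J+1)$ and the order $H\delta$ are optimal, as is the number of updates up to logarithmic factors. The results count Bellman updates; one decoding step of LVI uses exhaustive search.

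## 1. Introduction

Value-based reinforcement learning (RL) repeatedly applies a Bellman update that can only be computed approximately. Approximate dynamic programming (ADP) studies how the resulting errors affect the final policy. For approximate value iteration, the asymptotic loss is at most of order $H^2$ times the *largest* error, and this is tight (Bertsekas and Tsitsiklis, 1996; Scherrer and Lesner, 2012). Kullback-Leibler (KL) regularization gives $H$ times the *average* error, at the price of sublinear convergence (Vieillard et al., 2020). A small fraction of very bad updates makes either bound vacuous.

Kitamura, Zhu and Matsubara (2021) addressed this weakness with Geometric Value Iteration (GVI), which raises the KL coefficient when the error is large. Their aim was to be fast when updates are accurate and unaffected when they are not. With ideal weights, the error term in their bound is of order $H$ times the *median* error. However, these weights require the true error magnitudes. GVI substitutes temporal-difference (TD) errors, and no guarantee accompanies that substitution. This leaves a basic question: can an algorithm that never sees its errors perform as if only the better half of them had occurred?

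In this paper, we show that it can, for any quantile strictly above the median and up to logarithmic factors (Theorem 2). The bound is linear in the horizon, its remainder vanishes at nearly the geometric rate of value iteration, and it holds for every error sequence. The result also extends to the case where most updates are wrong. A single good policy is then impossible, and we determine the threshold fraction of accurate updates for each list size. The main tool is a form of value iteration that makes progress from a small, unidentified fraction of approximately correct updates (Theorem 4).

Section 2 fixes the model and reviews existing bounds. Section 3 states the main result, and Section 4 constructs the algorithm. Section 5 gives lower bounds. Related work and limitations are discussed in Section 6, and Section 7 concludes. All proofs are in the appendices.

## 2. Background and Notations

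A Markov decision process (MDP) consists of finite sets $\mathcal S$ and $\mathcal A$, a transition kernel $P$, a reward $r\in[-1,1]^{\mathcal S\times\mathcal A}$, and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$ and use $\|\cdot\|$ for the sup norm. Inequalities, maxima and positive parts of vectors are componentwise, and a scalar also denotes a constant vector. Let
$$Bv=r+\gamma Pv,\qquad Tv=\max_a\,(Bv)(\cdot,a).$$
The fixed point of $T$ is the optimal value $v_*$. The *loss* of a policy $\pi$ with value $v_\pi$ is $\|v_*-v_\pi\|$. It is at most $2H$, and it bounds the action-value gap $\|q_*-q_\pi\|$.

The algorithm knows $\mathcal S,\mathcal A,\gamma$, but not $r$ or $P$. At iteration $k=1,\dots,K$, it chooses $v_k$ with $\|v_k\|\le H$ and observes
$$q_k=Bv_k+\epsilon_k. \tag{1}$$
The errors $\epsilon_k$ are not observed and may be chosen with full knowledge of the algorithm. The bound on $v_k$ prevents the algorithm from removing them by scaling up its input. For $\alpha\in(0,1]$, let
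$$\delta_\alpha=\text{the }\lceil\alpha K\rceil\text{-th smallest of }\|\epsilon_1\|,\dots,\|\epsilon_K\|.$$

**KL-regularized value iteration.** The evaluation step of this scheme has the form (1), with $v_k$ a regularized state value. The following bound covers time-varying coefficients. We use it only for comparison.

**Theorem 1 (Kitamura et al., 2021).** *Let $1/\eta_j$ be the KL coefficients, let $Z_k=\sum_{j=0}^k\eta_j$, and suppose that the iterates are bounded by $q_{\max}$. Then*
$$\|q_*-q_{\pi_{k+1}}\|\le\frac{2H}{Z_k}\Bigg(\Big\|\sum_{j=1}^k\eta_j\epsilon_j\Big\|+\Big(\eta_{k+1}+\eta_0+\sum_{j=0}^k|\eta_{j+1}-\eta_j|\Big)q_{\max}+\gamma\ln|\mathcal A|\Bigg).$$

With $\eta_j=1/\|\epsilon_j\|$ and $k=K$, the first term is at most $2H\delta_\alpha/\alpha$. This is the benchmark we aim for. Even with known errors, Theorem 1 with these weights does not deliver it: if the error norms alternate between $\delta$ and $2\delta$, the second term stays of order $Hq_{\max}$.

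## 3. Error Awareness without Observing Errors

Consider first the obvious defense, which repeats each update several times and takes a median. Value iteration needs about $Hn$ distinct updates to reach relative accuracy $2^{-n}$. A burst that covers the last of them destroys the output while occupying only about a fraction $1/(Hn)$ of the iterations.

Testing TD errors does not immediately help. A burst can imitate another MDP and display TD errors smaller than the accurate updates do. Moreover, a test with noise $\delta$ can accept an iterate and later reject it. Relaxing the threshold by $2\delta$ at every step prevents this, but the tolerance then grows to order $H\delta$ and the loss bound to order $H^2\delta$.

The following theorem overcomes both difficulties.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $J,n\ge1$ be integers, let $\mu\in(0,1/2]$, and put*
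$$\alpha=\frac1{J+1}+\mu,\qquad C=\mu^{-c},\qquad \Lambda=\Big(\frac{\log_2(2Hn)}{\mu}\Big)^{c}.$$
*Let $K\ge\Lambda Hn$. Given $J,n,\mu,K$, the deterministic algorithm LVI returns at most $J$ stationary deterministic policies. For every MDP and every error sequence with $\delta_\alpha\le1/\Lambda$, one of them satisfies*
$$\|v_*-v_\pi\|\le C\,H\,\big(\delta_\alpha+2^{-n}\big). \tag{2}$$

*Proof.* See Appendix C. ∎

When $\delta_\alpha>1/\Lambda$, every policy has loss at most $2\Lambda H\delta_\alpha$. Hence the bound $2\Lambda H\delta_\alpha+CH2^{-n}$ holds without any restriction on the errors.

For $J=1$, the theorem gives a single policy whose loss is governed by a quantile just above the median. For example, 49% of the updates may be arbitrary. For $J=100$ and $\mu=1/100-1/101$, it tolerates 99% arbitrary updates. LVI is not told $\delta_\alpha$, and no constant depends on $|\mathcal S|$ or $|\mathcal A|$.

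## 4. List Value Iteration

LVI groups iterations into *rounds* of $b$ iterations, and rounds into $N$ *windows* of $W$ rounds. Let $Y=\mu^{-1}\log_2(2Hn)\ge2$, and let $c_0$ be a large absolute constant. We set
$$N=\lceil14/\mu\rceil,\qquad m=n+\lceil c_0\log_2Y\rceil,\qquad M=16N^2\lceil\log_2(2NHm)\rceil,\qquad R=M^3.$$
Let $L$ be the least integer with $R^L\ge2NHm$, and put
$$W=R^L,\qquad \Theta=2LR^2+1.$$
Finally, $b$ is the largest multiple of $N$ with $bNW\le K$. The remaining iterations use $v_k=0$ and are ignored.

### 4.1 Rounds and reports

LVI runs several computations together. If they took turns, the errors could target one of them, so every iteration serves all of them.

In a round, we *submit* vectors $u_1,\dots,u_p$ with $\sum_i\|u_i\|\le H$. Its $k$-th iteration uses $v_k=\sum_i\zeta_{k,i}u_i$, where $\zeta_1,\dots,\zeta_b\in[-1,1]^p$ are fixed. Thus
$$q_k=x_0+\sum_i\zeta_{k,i}x_i+\epsilon_k,\qquad x_0=r,\quad x_i=\gamma Pu_i.$$
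To decode, choose a group of $b/N$ iterations and estimates $\hat x_0,\dots,\hat x_p$ that together minimize the largest misfit $\|q_k-\hat x_0-\sum_i\zeta_{k,i}\hat x_i\|$ in the group. Remove the group and repeat. The resulting $N$ tuples of estimates are the *reports* of the round.

**Lemma 3.** *There is an absolute constant $c_1$ such that, if $b\ge c_1(pN)^5$, the $\zeta_k$ can be chosen so that the following holds for every $\delta\ge0$. If $j$ iterations of a round have $\|\epsilon_k\|\le\delta$, then at least $Nj/b-2$ of its reports satisfy $\max_{0\le i\le p}\|\hat x_i-x_i\|\le4N^2\delta$.*

*Proof.* See Appendix A. ∎

### 4.2 Patch iteration

We next solve a Bellman equation within one window, given a tolerance $\sigma>0$. Call $F:\mathbb R^{\mathcal S}\to\mathbb R^{\mathcal S}$ a *discounted map* if it is monotone and $F(u+a)=Fu+\gamma a$ for scalars $a$. Such a map is a $\gamma$-contraction, and we denote its fixed point by $u^\circ$. Suppose that each report provides an estimate $y(u)$ of $Fu$ for every submitted $u$.

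A *patch* is a pair $(f,u)$ with $-2\le f\le u\le1$. It proposes to raise the floor $f$ to the top $u$. Its *violation* is
$$\max_{s:\,u(s)>f(s)}\big(u(s)-Fu(s)\big)^+,$$
or zero if $u=f$. Replacing $Fu$ by $y(u)$ gives the violation *observed* by a report.

For a set $\mathcal P$ of patches, the *closure* $\operatorname{cl}(w;\mathcal P)$ is obtained by repeatedly replacing $w$ with $\max(w,u)$ whenever $(f,u)\in\mathcal P$ and $f\le w$, until nothing changes.

For $0\le\ell\le L$, divide the window into consecutive *level-$\ell$ intervals* of $R^\ell$ rounds. When such an interval ends, it receives a list of at most $M^2$ *level-$\ell$ patches*. For $\ell<L$, these patches are *visible* during the rest of the enclosing level-$(\ell+1)$ interval. At round $t$, they are tested against the threshold
$$\theta_\ell(t)=2\sigma(\ell R^2+j). \tag{3}$$
For $\ell=0$, the index $j\in\{1,\dots,R\}$ is the position of $t$ in its level-1 interval. For $\ell\ge1$, the index $j\in\{1,\dots,R^2\}$ is the position of the level-$(\ell-1)$ interval containing $t$ within the level-$(\ell+1)$ interval containing $t$.

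In round $t$, we submit the tops of all visible patches. There are at most $LRM^2\le M^6$ of them. Each report is then processed separately:

1. A visible level-$\ell$ patch *passes* if its observed violation is at most $\theta_\ell(t)$. Let $\mathcal P_\ell$ be the set of those that pass.
2. Set $w_L=-2$, and $w_\ell=\operatorname{cl}(w_{\ell+1};\mathcal P_\ell)$ for $\ell=L-1,\dots,0$.
3. Let $z$ be the maximum of $w_0$ and the vectors $\min(1,y(u)-\sigma)$ over all submitted $u\le w_0$. Put $(w_0,z)$ in the list of round $t$.

It remains to define the list of an interval $I$ of level $\ell\ge1$. For two of its $N|I|$ reports, write $\rho\preceq\rho'$ if every patch of level at least $\ell-1$ passed by $\rho$ is also passed by $\rho'$. Remove chains $\rho_1\preceq\rho_2\preceq\cdots$ of more than $N|I|/M$ distinct reports, until no such chain remains. In each removed chain, mark every $\lceil N|I|/M^2\rceil$-th report. Each marked report contributes its pair $(w_\ell,w_{\ell-1})$ to the list. At most $M^2$ reports are marked.

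The output consists of the tops in the list of the whole window.

**Theorem 4.** *Let $F$ be a discounted map with $\|u^\circ\|\le1$, and let $H\sigma\le1/4$. Suppose that at least $W/N$ rounds have a report with $\|y(u)-Fu\|\le\sigma$ for all submitted $u$. Then some output $u$ satisfies*
$$u\le Fu+\Theta\sigma,\qquad u\ge u^\circ-3\cdot2^{-m}-2H\sigma.$$

*Proof.* See Appendix B. ∎

The tolerance grows only by the polylogarithmic factor $\Theta$, although the procedure makes at least $Hm$ Bellman steps. The reason is that the lists are short and the thresholds move, so accurate reports rarely disagree about a patch. Their decisions then form a chain, which can be summarized by a new list of the same size.

### 4.3 Removing the tolerance

Theorem 4 needs a value of $\sigma$ and loses the factor $\Theta$. We remove both drawbacks by solving three successive correction problems. Each is rescaled so that its error is proportional to the size of the correction.

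For a nonempty finite set $U$ of vectors with estimates $y(u)$, define
$$\operatorname{merge}(U,y)=\max_{u\in U}\Big(u-H\big\|(u-y(u))^+\big\|\Big).$$

At the end of each window we choose $N^2$ *representatives* among its $NW$ reports. Compare reports in sup norm on $\hat x_0$ and on the entries requested by the Anchor and Merge tasks below, which are the same throughout the window. Find a smallest ball centered at a remaining report that contains $W/N$ remaining reports. Record its center, remove those $W/N$ reports, and repeat.

LVI maintains sets $\mathcal X_0=\{0\}$ and $\mathcal X_1,\mathcal X_2,\mathcal X_3$, the last three initially empty. Each window runs the following tasks together, on all objects available when it starts.

**Anchor.** For each $v\in\mathcal X_0\cup\dots\cup\mathcal X_3$, submit $v/(8N^{18})$ in every round. After rescaling, each report $\rho$ gives an estimate $Q_\rho(v)$ of $Bv$. For $v\in\mathcal X_i$ with $i\le2$, each representative $\rho$ creates a generation-$i$ *anchor* $(v,G)$ with $G=Q_\rho(v)$.

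**Solve.** For each anchor $(v,G)$, let
$$\Phi(u)=\max_a(G+\gamma Pu)(\cdot,a)-v,\qquad h=\|\Phi(0)\|.$$
If $h>0$, run patch iteration on $F_D(u)=\Phi(Du)/D$ with $\sigma=\tau/H$, for all
$$D\in\mathcal D=\{2^{j-1}h:0\le j\le\lceil\log_2H\rceil+1\},\qquad \tau\in\mathcal T=\{2^{-2^j}:0\le j\le\lceil\log_2m\rceil\}.$$
To evaluate $F_Du$, submit $Hu/(4p)$ and rescale each report to estimate $\gamma Pu$.

**Merge.** For each anchor $(v,G)$, of generation $i$ say, evaluate all its earlier Solve outputs in the same way in every round. For each representative and each $D$ that has outputs, let $\bar u_D$ be the merge of the outputs of scale $D$, using that representative's estimates of $F_D$. Take the largest $D$ with $\|\bar u_D\|\ge1/4$, if there is one. Add $v+D\bar u_D$ to $\mathcal X_{i+1}$ if its norm is at most $2H$. If $h=0$, add $v$ instead.

Each vector creates at most $N^3$ anchors, and each anchor creates at most $N^3$ vectors. Therefore $|\mathcal X_i|\le N^{6i}$, and a round has at most
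$$p=2N^{18}+2N^{15}|\mathcal D||\mathcal T|(M^6+NM^2)$$
submissions. We pad with zeros to make exactly $p$. The Anchor submissions have total norm at most $H/2$, and so do the others. Hence $\|v_k\|\le H$.

### 4.4 Selecting the policies

For a report $\rho$, let $\mathcal X_3^\rho$ be the part of $\mathcal X_3$ submitted in its window. If this set is nonempty, let $w_\rho$ be its merge under the estimates $\max_aQ_\rho(v)(\cdot,a)$.

A *candidate* is a pair $(v,\pi)$ in which $v\in\mathcal X_3$ and $\pi$ is the greedy policy, with a fixed tie-breaking rule, of some report's estimate of $Bv$. Its apparent loss according to $\rho$ is
$$\operatorname{gap}_\rho(v,\pi)=\max_s\,(w_\rho-v)(s)+H\max_s\big(v(s)-Q_\rho(v)(s,\pi(s))\big)^+$$
if $v\in\mathcal X_3^\rho$, and $\infty$ otherwise. Let $Z=N^2W$ be the total number of reports and $Z_0=\lfloor Z/(J+1)\rfloor+1$.

> **Algorithm 1: List Value Iteration**
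>
> 1. In each of the $N$ windows, run Anchor, Solve and Merge, using the rounds of Section 4.1.
> 2. If there is no candidate, return an arbitrary policy.
> 3. While at least $Z_0$ reports remain, choose a candidate $(v,\pi)$ and $Z_0$ remaining reports that minimize the largest $\operatorname{gap}_\rho(v,\pi)$ among them. Output $\pi$ and remove these reports.

Since $(J+1)Z_0>Z$, at most $J$ policies are returned.

## 5. Optimality

**Theorem 5.** *Consider a deterministic algorithm that makes $K$ iterations of (1) and returns at most $J$ stationary, possibly stochastic, policies. Let $\delta\in(0,1]$.*

1. *There are an MDP and errors with $\|\epsilon_k\|\le\delta$ for all $k$, and $\epsilon_k=0$ for at least $\lfloor K/(J+1)\rfloor$ values of $k$, such that every returned policy has loss at least $H\delta/2$.*
2. *There are an MDP, with sufficiently many states, and errors with $\|\epsilon_k\|\le\delta$ for all $k$, such that every returned policy has loss at least $\gamma^{K+2}H$.*

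*Proof.* See Appendix D. ∎

Part 1 shows that the order $H\delta_\alpha$ in (2) is necessary. With $\delta=1$ and $J+1$ dividing $K$, it also shows that the margin $\mu$ cannot be zero: the loss can be $H/2$ while $\delta_{1/(J+1)}=0$. For $\gamma\ge1/2$ we have $\gamma^H\ge1/4$, so part 2 shows that $\Omega(Hn)$ iterations are needed for (2) when $\mu$ is fixed and $n$ is large.

## 6. Related Work and Discussion

Error averaging through KL regularization was developed by Azar et al. (2012), Kozuno et al. (2019) and Vieillard et al. (2020). Kitamura et al. (2021) introduced the error-aware weights that motivate our benchmark. These analyses bound the loss by weighted sums of errors. To our knowledge, Theorem 2 is the first error propagation bound that depends only on a quantile of an arbitrary, unobserved error sequence.

The closest robustness results use different error models. Yekkehkhany et al. (2023) study value iteration in which bounded expansions occur independently at random. Maity and Mitra (2025, 2026) analyze Q-learning when each sample is corrupted independently with probability below one half. Independence lets them estimate every update robustly, which is impossible under our bursts. Zhang et al. (2021) allow adaptive corruption of episodes, with a loss that grows with the corrupted fraction. These last three works deal with sampled data, which we do not address.

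Several of our ingredients have precedents:

- Certifying a policy through $v\le Tv$, and estimating corrections around an anchor, follow Sidford et al. (2018).
- Returning a list under a corrupted majority follows list-decodable learning (Charikar et al., 2017). Lemma 3 uses the anti-concentration principle of list-decodable regression (Karmalkar et al., 2019; Raghavendra and Yau, 2020). Encoding the inputs is familiar from coded computing (Soleymani et al., 2021).
- Moving a threshold so that noisy comparisons agree is used in replicable learning (Impagliazzo et al., 2022; Zhang et al., 2025).
- Interactive coding protects adaptive computations against adversarially timed errors (Schulman, 1996), including with lists (Ghaffari and Haeupler, 2014). There, uncorrupted symbols are exact. In our setting even accurate answers disagree, and Theorem 4 is what keeps these disagreements from accumulating.

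The result has limitations. LVI establishes what is achievable and is not proposed as a practical method. Our proof gives $C=O(\mu^{-20})$ and a large exponent in $\Lambda$. Decoding searches over subsets of a round, whose length is polylogarithmic when $\mu$ is fixed and $K$ is near $\Lambda Hn$. The errors in (2) are those incurred at the inputs LVI chooses, which need not resemble value functions. Finally, (2) does not exploit cancellation, so KL averaging can give a smaller bound when all errors have mean zero.

## 7. Conclusion

We have shown that the robustness sought by error-aware regularization does not require observing the errors. For a fixed margin, and up to logarithmic factors, one algorithm attains the speed of value iteration, a loss linear in the horizon, and insensitivity to any fraction of arbitrary updates below one half. With $J$ policies, the tolerable fraction extends to anything below $J/(J+1)$. It remains open whether the same guarantee is possible with polynomial-time decoding, and whether it can be combined with the full cancellation of zero-mean errors.

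## Appendix A. Proof of Lemma 3

**The design.** For real $a_0,\dots,a_p$ and $t\ge0$, consider the slab
$$E=\Big\{\zeta\in[-1,1]^p:\Big|a_0+\sum_ia_i\zeta_i\Big|\le t\Big\}.$$
Under the uniform distribution,
$$|a_i|\Pr(E)\le t\qquad(0\le i\le p). \tag{4}$$
For $i\ge1$, this follows by conditioning on the other coordinates. For $i=0$, we may assume $|a_0|>t$. If $a_1=\dots=a_p=0$, then $E$ is empty. Otherwise $\sum_ia_i\zeta_i$ has a symmetric log-concave density, which is nonincreasing on $[0,\infty)$. The interval $[|a_0|-t,|a_0|+t]$ therefore has probability at most $\frac12\cdot\frac{2t}{|a_0|+t}$, and (4) follows.

We use the Vapnik-Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5). If a class of sets has at most $\Pi$ traces on any $b$ points, then with probability at least $1-8\Pi\exp(-b\eta^2/32)$, the frequencies in $b$ independent samples are all within $\eta$ of the probabilities. Slabs are intersections of two half-spaces, so $\Pi\le(b+1)^{2p+2}$. For $\eta=1/(2N^2)$ and $b\ge c_1(pN)^5$ with $c_1$ large, this probability is positive. Fix such a sample $\zeta_1,\dots,\zeta_b$. By (4),
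$$E\text{ contains at least }b/N^2\text{ of the }\zeta_k\quad\Longrightarrow\quad\max_i|a_i|\le2N^2t. \tag{5}$$

**The decoder.** Call an iteration accurate if $\|\epsilon_k\|\le\delta$. While at least $b/N$ accurate iterations remain, the chosen group has misfit at most $\delta$. The groups chosen afterwards contain fewer than $b/N$ accurate iterations in total. The groups with fewer than $b/N^2$ accurate iterations each also contain fewer than $b/N$ in total.

The other groups thus contain at least $j-2b/N$ accurate iterations, so there are at least $Nj/b-2$ of them. In each of them, at least $b/N^2$ iterations satisfy
$$\Big\|(\hat x_0-x_0)+\sum_i\zeta_{k,i}(\hat x_i-x_i)\Big\|\le2\delta.$$
Apply (5) with $t=2\delta$ at each state-action pair. ∎

## Appendix B. Proof of Theorem 4

We begin with two lemmas.

**Lemma 6.** *The closure is monotone in $w$ and in $\mathcal P$. If every patch of $\mathcal P$ has violation at most $g\ge0$, then so does $(w,\operatorname{cl}(w;\mathcal P))$.*

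*Proof.* The closure is the least $w'\ge w$ such that $f\le w'$ implies $u\le w'$ for all $(f,u)\in\mathcal P$. This gives monotonicity. If $w'(s)>w(s)$, let $(f,u)$ be the last patch that raised coordinate $s$. Then $w'(s)=u(s)>f(s)$ and $u\le w'$. Hence $Fw'(s)\ge Fu(s)\ge w'(s)-g$. ∎

Put $\beta=2N/M$.

**Lemma 7.** *Let $I$ have level at least one, and let $\Gamma$ be a chain of more than $\beta|I|$ of its reports. Then some marked report $\rho$ satisfies $\rho'\preceq\rho\preceq\rho''$ for some $\rho',\rho''\in\Gamma$.*

*Proof.* At most $N|I|/M$ members of $\Gamma$ survive the removal, so more than $N|I|/M$ are removed. Fewer than $M$ chains are removed. One of them therefore contains at least $\lceil N|I|/M^2\rceil$ members of $\Gamma$. The positions from the first to the last of these members include a marked position. ∎

**Step 1: regular rounds.** Call a round *good* if it has a report as in the theorem, and fix one such report. We write $w_\ell(t)$ and $z(t)$ for its vectors. Its observed violations are within $\sigma$ of the true ones.

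A visible patch of level $\ell\ge1$ is *ambiguous* at round $t$ if its violation lies in $(\theta_\ell(t)-\sigma,\theta_\ell(t)+\sigma]$. A good round is *regular* if no patch is ambiguous at it.

By (3), a level-$\ell$ patch is ambiguous in at most $R^{\ell-1}$ rounds. A level-$(\ell+1)$ interval contains at most $RM^2$ such patches. Each level therefore excludes at most a fraction $M^2/R=1/M$ of the rounds. Since $M\ge16N^2L$, at least $15W/(16N)$ rounds are regular.

Suppose that $t<t'$ are regular and lie in the same level-$(\ell+1)$ interval. Then every level-$\ell$ patch passed at $t$ is passed at $t'$. Indeed, it is still visible, and its violation is at most $\theta_\ell(t')-\sigma$. For $\ell\ge1$, this holds because the patch is not ambiguous at $t$. For $\ell=0$, it holds because $\theta_0(t')\ge\theta_0(t)+2\sigma$. Together with Lemma 6, this gives the following fact.

> **(M)** In an interval of level $\ell\ge1$, the fixed reports of the regular rounds form a chain in time order. Along them, $w_{\ell-1},\dots,w_L$ are nondecreasing.

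**Step 2: measuring progress.** For $w\ge-2$, define
$$d(w)=\sup\{j\in\mathbb Z_{\ge0}:w\ge u^\circ-3\gamma^j-2H\sigma\}\in\mathbb Z_{\ge0}\cup\{\infty\}.$$
This function is monotone. Since $F$ is discounted, $u^\circ\le1$ and $\gamma H+1=H$,
$$w'\ge\min(1,Fw-2\sigma)\quad\Longrightarrow\quad d(w')\ge d(w)+1 \tag{6}$$
for $w,w'\ge-2$.

For an interval $I$, let $\nu(I)$ be its number of regular rounds and $t_I$ the first of them. Let $\nu(I,t)$ count those up to and including $t$. Put $a_\ell=(\ell+1)/R+(\ell-1)\beta$. We prove two statements for every interval $I$ of level $\ell\in\{1,\dots,L\}$.

> **(P$_\ell$)** For every regular $t\in I$,
> $$d(w_{\ell-1}(t))\ge d(w_\ell(t_I))+\nu(I,t)-a_\ell|I|.$$
>
> **(Q$_\ell$)** If $\nu(I)>\beta|I|$, the list of $I$ contains a patch $(f,u)$ with violation at most $(2\ell R^2+1)\sigma$, such that $f\le w_\ell(t)$ for some regular $t\in I$ and
> $$d(u)\ge d(w_\ell(t_I))+\nu(I)-(a_\ell+\beta)|I|.$$

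**Step 3: (P$_1$).** Let $t_1<t_2<\cdots$ be the regular rounds of $I$. If $z(t_i)(s)>w_0(t_i)(s)$, then $z(t_i)(s)\le Fu(s)$ for some $u\le z(t_i)$. So the patch $(w_0(t_i),z(t_i))$ has violation zero, and it passes at $t_{i+1}$. By (M), its floor is at most $w_0(t_{i+1})$. Hence $z(t_i)\le w_0(t_{i+1})$.

The vector $z(t_i)$ is submitted at $t_{i+1}$, so $z(t_{i+1})\ge\min(1,Fz(t_i)-2\sigma)$. By (6), $d(z(t_i))\ge d(w_1(t_1))+i-1$. It follows that $d(w_0(t_i))\ge d(w_1(t_1))+i-2$ for all $i$. This is (P$_1$), because $a_1|I|=2$.

**Step 4: (P$_\ell$) implies (Q$_\ell$).** Apply Lemma 7 to the last $\lfloor\beta|I|\rfloor+1$ regular rounds of $I$. We obtain a marked report $\rho$ lying between the reports of two such rounds $t'$ and $t''$. Its patch $(f,u)$ satisfies $f\le w_\ell(t'')$ and $u\ge w_{\ell-1}(t')$. Since $\nu(I,t')\ge\nu(I)-\beta|I|$, (P$_\ell$) gives the bound on $d(u)$.

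Every level-$(\ell-1)$ patch passed by $\rho$ is passed at $t''$. Its violation is therefore at most $\theta_{\ell-1}(t'')+\sigma\le(2\ell R^2+1)\sigma$. Lemma 6 gives the same bound for $(f,u)$. Note that $\rho$ itself need not be accurate.

**Step 5: (Q$_\ell$) implies (P$_{\ell+1}$) for $\ell<L$.** Let $I'$ have level $\ell+1$, and let $I\subset I'$ have level $\ell$ with $\nu(I)>0$. For every regular $t'\in I'$ after $I$, we claim that
$$d(w_\ell(t'))\ge d(w_\ell(t_I))+\nu(I)-(a_\ell+\beta)|I|. \tag{7}$$
If $\nu(I)\le\beta|I|$, this follows from (M). Otherwise, take the patch given by (Q$_\ell$). Its observed violation at $t'$ is at most $(2\ell R^2+2)\sigma\le\theta_\ell(t')$, so it passes. Its floor is at most $w_\ell(t')$ by (M). Hence its top is at most $w_\ell(t')$, which proves (7).

Now fix a regular $t\in I'$. Apply (7) successively to the level-$\ell$ intervals of $I'$ that contain regular rounds and end before $t$. Each time, take $t'$ to be the first regular round of the next such interval, or $t$ for the last one. These intervals contain at least $\nu(I',t)-|I'|/R$ regular rounds. Since $w_\ell(t_{I'})\ge w_{\ell+1}(t_{I'})$ and $a_{\ell+1}=a_\ell+\beta+1/R$, we obtain (P$_{\ell+1}$). If there are no such intervals, (M) gives it directly.

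**Step 6: conclusion.** We have $a_L+\beta=(L+1)/R+L\beta\le3/(16N)$. By Step 1, (Q$_L$) applies to the whole window. It gives a patch $(-2,u)$ with violation at most $\Theta\sigma$ and $d(u)\ge3W/(4N)\ge Hm$. Since $\gamma^H\le1/2$,
$$u\ge u^\circ-3\cdot2^{-m}-2H\sigma.$$
The right side exceeds $-2$, because $m\ge3$ and $H\sigma\le1/4$. So the violation bound applies at every state. ∎

## Appendix C. Proof of Theorem 2

### C.1 Parameters

The quantities $N,M,R,L,\Theta,p,m/n$ are at most $Y^{O(1)}$, with exponents independent of $c$. Also $W\le2NHmR$. For $c$ large, $K\ge\Lambda Hn$ therefore implies $b\ge\max\{c_1(pN)^5,N^2\}$.

The dependence on $c_0$ is $\Theta\le(Y\log_2(2c_0))^{O(1)}$, whereas $2^{m/2}\ge Y^{c_0/2}$. We fix $c_0$ so that $2^{m/2}\ge16(\Theta+8)$.

Write $\delta=\delta_\alpha$ and define
$$\Delta=4N^2\delta,\qquad e=36N^{18}\Delta,\qquad \tau_0=4p\Delta,\qquad \kappa=(\Theta+8)\max\{\sqrt{\tau_0},2^{-m}\}.$$
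For $c$ large, $\delta\le1/\Lambda$ implies $e\le1/8$ and $8(\Theta+8)\sqrt{\tau_0}\le\delta^{1/3}\le1/2$. Consequently,
$$\kappa\le1/16,\qquad(8\kappa)^3\le\delta+2^{-n}. \tag{8}$$

Call a report *accurate* if all its entries have error at most $\Delta$. Such a report estimates $Bv$ within $e$ in Anchor, and $F_Du$ within $\tau_0/H$ in Solve. Call a window *good* if at least $W/N$ of its rounds have an accurate report.

### C.2 Refinement

**Lemma 8.** *In a good window, some representative estimates every $Bv$ in Anchor within $e$, and every $F_Du$ in Merge within $3\tau_0/H$.*

*Proof.* Consider the first removed group that contains an accurate report. Just before its removal, at least $W/N$ accurate reports remained, all within $2\Delta$ of one another. The chosen ball thus has radius at most $2\Delta$, and its center has error at most $3\Delta$ on the compared entries. Rescaling gives errors at most $3\Delta(1+8N^{18})\le e$ and $12p\Delta/H=3\tau_0/H$. ∎

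**Lemma 9.** *Let $F$ be a discounted map, let $\|y(u)-Fu\|\le\eta$ on $U$, and let $w=\operatorname{merge}(U,y)$. Then $w\le Fw+\eta$ and $w\le u^\circ+H\eta$. Moreover, $w\ge u-H(\xi+\eta)$ for every $\xi\ge0$ and $u\in U$ with $u\le Fu+\xi$.*

*Proof.* For $u\in U$, put $g=\|(u-y(u))^+\|$. Then
$$Fw\ge F(u-Hg)=Fu-\gamma Hg\ge u-g-\eta-\gamma Hg=u-Hg-\eta.$$
Maximizing over $u$ gives the first claim, and iterating it gives the second. The last claim follows from $g\le\xi+\eta$. ∎

Call $v$ *$\xi$-certified* if $\|v-v_*\|\le H\xi$ and $v\le Tv+\xi$.

**Lemma 10.** *If $\mathcal X_i$, with $i\le2$, contains a $\xi$-certified vector with $\xi\le1$, then after three more good windows $\mathcal X_{i+1}$ contains an $(8\kappa\xi+2e)$-certified vector.*

*Proof.* Let $v$ be the given vector.

*First window.* By Lemma 8, an anchor $(v,G)$ with $\|G-Bv\|\le e$ is created. For every $u$,
$$\|v+\Phi(u)-T(v+u)\|\le e. \tag{9}$$
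The fixed point $\phi$ of $\Phi$ therefore satisfies
$$\|v+\phi-v_*\|\le He,\qquad\|\phi\|\le H(\xi+e).$$
If $h=0$, then $\phi=0$ and $v$ is $e$-certified, and Merge adds it. Otherwise, contraction gives $h/2\le\|\phi\|\le Hh$. Hence some $D_0\in\mathcal D$ lies in $[\|\phi\|,2\|\phi\|]$.

*Second window.* Let $\tau$ be the smallest member of $\mathcal T$ with $\tau\ge\tau_0$. Either $\tau^2<\tau_0$ or $\tau=\min\mathcal T$. Thus $\tau\le\max\{\sqrt{\tau_0},2^{-m}\}\le1/4$. For every $D\ge\|\phi\|$ in $\mathcal D$, the discounted map $F_D$ has fixed point $\phi/D$, of norm at most one. Theorem 4 provides an output $u$ with
$$u\le F_Du+\Theta\tau/H,\qquad u\ge\phi/D-3\cdot2^{-m}-2\tau.$$

*Third window.* Use the representative given by Lemma 8. For each such $D$, Lemma 9 gives $\bar u_D\le F_D\bar u_D+3\tau_0/H$ and
$$-3\cdot2^{-m}-(\Theta+2)\tau-3\tau_0\le\bar u_D-\phi/D\le3\tau_0.$$
In particular,
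$$\bar u_D\le F_D\bar u_D+\kappa/H,\qquad\|\bar u_D-\phi/D\|\le\kappa. \tag{10}$$
Since $\kappa\le1/16$, we have $\|\bar u_{D_0}\|\ge1/4$, while $\|\bar u_D\|<1/4$ for $D\ge8\|\phi\|$. The selected scale therefore satisfies $\|\phi\|\le D<8\|\phi\|$.

By (9) and (10), $v+D\bar u_D$ is $(\kappa D/H+e)$-certified. Moreover,
$$\kappa D/H+e\le8\kappa(\xi+e)+e\le8\kappa\xi+2e\le1.$$
Its norm is thus at most $2H$, and it is added to $\mathcal X_{i+1}$. ∎

The vector $0$ is 1-certified. By Lemma 10 and (8), after nine good windows $\mathcal X_3$ contains a $\xi$-certified vector $\bar v$, where from now on
$$\xi=\delta+2^{-n}+4e.$$

### C.3 Counting the late reports

Fewer than $N^2W\le bW$ iterations are ignored. So at least a fraction $\alpha-1/N$ of the $bNW$ used iterations have error at most $\delta$. By Lemma 3, at least $(\alpha-3/N)Z$ reports are accurate.

The windows that are not good contain at most $NW=Z/N$ accurate reports in total. The first nine good windows, or all good windows if there are fewer, contain at most $9Z/N$. Since $13/N<\mu$, more than $Z/(J+1)$ accurate reports are left. Hence a ninth good window exists, and the set $\Gamma$ of accurate reports after it has at least $Z_0$ members. Each $\rho\in\Gamma$ has $\bar v\in\mathcal X_3^\rho$.

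### C.4 Selection

For $\rho\in\Gamma$, Lemma 9 with $F=T$ gives
$$v_*-H(2\xi+e)\le w_\rho\le v_*+He. \tag{11}$$

*Apparent loss bounds true loss.* Let $(v,\pi)$ be a candidate with $v\in\mathcal X_3^\rho$, and put $g=\max_s(v(s)-Q_\rho(v)(s,\pi(s)))^+$. Then $v(s)\le Bv(s,\pi(s))+g+e$ for all $s$. Iterating gives $v_\pi\ge v-H(g+e)$. With (11), this yields
$$\|v_*-v_\pi\|\le\operatorname{gap}_\rho(v,\pi)+2H(\xi+e). \tag{12}$$

*One candidate looks good to all of $\Gamma$.* Let $\bar\pi$ be the greedy policy of the estimate of $B\bar v$ in some member of $\Gamma$. Then
$$B\bar v(s,\bar\pi(s))\ge T\bar v(s)-2e\ge\bar v(s)-\xi-2e.$$
By (11), for every $\rho\in\Gamma$,
$$\operatorname{gap}_\rho(\bar v,\bar\pi)\le H(\xi+e)+H(\xi+3e)=H(2\xi+4e). \tag{13}$$

Algorithm 1 stops with fewer than $Z_0$ reports, so it removes a member of $\Gamma$ at some step. Consider the first such step. All of $\Gamma$ was available, so by (13) the chosen candidate has apparent loss at most $H(2\xi+4e)$ in every removed report. One of these reports belongs to $\Gamma$. By (12), the policy returned at this step satisfies
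$$\|v_*-v_\pi\|\le H(4\xi+6e)=H\big(4\delta+4\cdot2^{-n}+22e\big).$$
Since $e=144N^{20}\delta$ and $N\le15/\mu$, this proves (2) for $c$ large. ∎

## Appendix D. Proof of Theorem 5

Both parts are indistinguishability arguments of a standard kind. They use one observation: given $J$ distributions on $J+1$ actions, some action has probability at most $1/2$ under all of them.

**Part 1.** Take one state and $J+1$ actions. In MDP $i$, action $i$ has reward $\delta$ and the others have reward zero. Divide the iterations into $J+1$ groups of size at least $\lfloor K/(J+1)\rfloor$, and answer group $i$ exactly according to MDP $i$. In each of these MDPs, the resulting errors satisfy the stated conditions. Choose $i$ so that every returned policy gives action $i$ probability at most $1/2$. In MDP $i$, each has loss at least $H\delta/2$.

**Part 2.** Take layers $0,\dots,K$ of a large even size, a layer $K+1$ with $J+1$ states, and a start state. Every state in a layer has a sign, and layers $0,\dots,K$ have equally many states of each sign. States in layer $0$ are absorbing, with reward equal to their sign. All other rewards are zero. Under every action, a state in layer $i\ge1$ moves uniformly to the states of its sign in layer $i-1$. Its value is thus $\pm\gamma^iH$. The $J+1$ actions of the start state lead to the $J+1$ states of the last layer.

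Fix the signs of layer $0$. On receiving $v_k$, fix the signs of layer $k$ so that, for each of $v_1,\dots,v_k$, the mean on either sign class is within $\delta$ of the mean on the layer. For sufficiently large layers, a random balanced assignment has this property with positive probability, by Hoeffding's inequality and a union bound.

Answer iteration $k$ exactly at the start state and on layers $0,\dots,k$. On each layer $i>k$, answer with $\gamma$ times the mean of $v_k$ on layer $i-1$. The signs of layer $i-1$ are fixed at iteration $i-1\ge k$, so this answer has error at most $\delta$.

No answer depends on the signs of layer $K+1$. After the run, choose an action to which every returned policy gives probability at most $1/2$ at the start state. Make its successor positive and the other successors negative. The optimal value of the start state is $\gamma^{K+2}H$, and every returned policy has value at most zero there. ∎
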